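# The Power of a Promise: Evaluating Semantically Tree-Like Queries Under Frontier-Guarded TGDs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A query may be equivalent to one of small treewidth only because the database satisfies certain integrity constraints. Under guarded tuple-generating dependencies (TGDs), the promise that such a rewriting exists is enough for polynomial-time evaluation. We ask which computational problems can hide behind this promise under frontier-guarded TGDs, over schemas of bounded arity.

When the number of head atoms is bounded, the answer is exactly NP ∩ coNP. Every such evaluation problem lies in this class of promise problems, and every nontrivial problem in the class is polynomial-time equivalent to one of them. Unless PTime = NP, this refutes the PTime clause of a dichotomy theorem of Barceló, Dalmau, Feier, Lutz and Pieris.

We then show that the boundary of PTime is set by rule bodies. Assume FPT ≠ W[1]. A recursively enumerable class of frontier-guarded bodies, used with arbitrary heads and up to renaming of predicates, can be added to guarded TGDs without losing PTime iff it has bounded treewidth modulo equivalence. Finally, if neither bodies nor heads are restricted, evaluation is NP-hard under randomized reductions. Unless NP ⊆ P/poly, it then stays intractable after any polynomial-size preprocessing of the query and the constraints.

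## 1 Introduction

Conjunctive queries (CQs) of bounded treewidth can be evaluated in polynomial time. Dalmau, Kolaitis and Vardi [9] showed that it suffices for a query to be *equivalent* to one of bounded treewidth. Their algorithm plays a pebble game on the original query and never looks for the equivalent one. Grohe [12] proved that, for bounded arity and unless FPT = W[1], there are no other tractable recursively enumerable classes. In particular, fixed-parameter tractability (FPT) and PTime coincide for them.

**Tree-Likeness Under Constraints.** Integrity constraints make more queries equivalent to tree-like ones. Barceló, Gottlob and Pieris [6] showed that semantically acyclic CQs can still be evaluated in polynomial time under guarded TGDs; see [5] for higher widths.

Barceló, Dalmau, Feier, Lutz and Pieris [4] bundled a set of constraints and a query into a *constraint-query specification* (CQS), and extended Grohe's theorem to guarded CQSs. Their Main Result III makes the same assertion for frontier-guarded TGDs [2] with a bounded number of head atoms: PTime, FPT and bounded treewidth modulo the constraints are all equivalent. Later work treats unbounded arity [11] and linear-time evaluation [7].

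**The Question.** To evaluate a tree-like CQS is to solve a problem with two promises. The query has a rewriting, which we are not given. The database satisfies the constraints, which we may be unable to check. We ask:

> Which computational problems arise as the evaluation problem of a class of tree-like CQSs?

By [4], one expects only problems in PTime. To see that this is not so, take two graphs $G,G'$ of which exactly one is 3-colorable. View them as conjunctions of atoms, and consider the TGD, Boolean query and database

$$\sigma:\ G\wedge G'\wedge E(u,v)\to E(u,u),\qquad q=G\wedge K_3,\qquad D=K_3 .$$

The database satisfies $\sigma$ because one of the graphs does not map to it. If $G$ is 3-colorable, then $q$ is equivalent to a triangle. If $G'$ is, then $q$ triggers $\sigma$, and is equivalent under $\sigma$ to a loop. Both promises therefore hold. But evaluating $q$ on $D$ tells us which graph is 3-colorable, and a polynomial-time algorithm for this task would give PTime = NP.

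**Our Results.** All results concern schemas of bounded arity.

1. With a bounded number of head atoms, tree-like frontier-guarded CQSs capture exactly the promise problems in NP ∩ coNP (Theorem 3.1). The PTime clause of [4, Main Result III] is thus false unless PTime = NP. We give a corrected statement (Corollary 3.3).
2. Assuming FPT ≠ W[1], we classify the recursively enumerable classes of frontier-guarded bodies that can be added to guarded TGDs, with arbitrary heads, while keeping tree-like CQSs in PTime. They are those of bounded treewidth modulo equivalence (Theorem 3.4).
3. For unrestricted frontier-guarded TGDs, evaluation is NP-hard under randomized reductions. Moreover, one explicit sequence of tree-like CQSs has no polynomial-size evaluation circuits unless NP ⊆ P/poly (Theorem 3.5).

The closest earlier separation of FPT from PTime that we know of is Chen's [8], for existential positive queries without constraints. He also rules out polynomial-size compilation, under a complexity assumption. His queries nest conjunction and disjunction, whereas our hard queries are CQs.

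Our upper bounds build on the pebble games of [9] and their use with the chase in [6]. The new ingredient is a rule that discards positions on the grounds that the database is promised to be a model. The problem of deciding which of two instances is positive goes back to Selman [15] and to Even, Selman and Yacobi [10]. Theorem 3.5 also uses isolation [16], its parallel form [3], and a census argument in the spirit of [14].

## 2 Preliminaries

**Queries.** We use the notation of [4]. An *instance* is a set of atoms, and a *database* is a finite instance. Nullary predicates are allowed. CQs have no constants and are identified with their sets of atoms. Answer variables are distinct and occur in atoms. A UCQ is a union of CQs.

The *treewidth* of a CQ is that of its Gaifman graph restricted to the quantified variables, and is taken to be one if that graph has no edges. The classes $\mathbb{CQ}_k$ and $\mathbb{UCQ}_k$ consist of the CQs of treewidth at most $k$ and their unions. The class $\mathbb{CQ}_k^{\equiv}$ consists of the CQs equivalent to a member of $\mathbb{CQ}_k$.

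**Dependencies.** A TGD $\sigma$ is given by two CQs $\mathsf{body}_\sigma(\bar z)$ and $\mathsf{head}_\sigma(\bar z)$, where $\bar z$ is its *frontier*. It holds in $D$ if $\mathsf{body}_\sigma(D)\subseteq\mathsf{head}_\sigma(D)$. It is *guarded* if some body atom contains all body variables, and *frontier-guarded* if some body atom contains $\bar z$. An empty body counts as guarded. We write $\mathbb{FG}$ for the finite sets of frontier-guarded TGDs, and $\mathbb{FG}_m$ for those with at most $m$ atoms per head.

A *chase step* takes a homomorphism from a body to the current instance and adds the corresponding head, using fresh elements, called *nulls*, for its quantified variables. The result of a fair sequence of steps starting from a CQ $p$ is $\mathsf{chase}(p,\Sigma)$.

**Constraint-Query Specifications.** A CQS is a pair $(\Sigma,q)$ of a set of TGDs and a UCQ. We write $q\equiv_\Sigma q'$ if the queries agree on all databases that satisfy $\Sigma$. The class $(\mathbb C,\mathbb Q)^\equiv_k$ consists of the CQSs with $\Sigma\in\mathbb C$, $q\in\mathbb Q$, and $q\equiv_\Sigma q'$ for some $q'\in\mathbb{UCQ}_k$. For a class $\mathbb O$ of CQSs, we study the following problem.

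> **CQS-Evaluation($\mathbb O$).** Given $(\Sigma,q)$, a database $D$ and a tuple $\bar c$, with the promise that $(\Sigma,q)\in\mathbb O$ and $D\models\Sigma$, decide whether $\bar c\in q(D)$.

Its parameter is the size of the CQS.

**Promise Problems.** A promise problem is a pair $(\Pi_{\rm yes},\Pi_{\rm no})$ of disjoint sets of binary strings. It is *nontrivial* if both are nonempty. It lies in a complexity class if some language of the class contains $\Pi_{\rm yes}$ and is disjoint from $\Pi_{\rm no}$. It lies in NP ∩ coNP if it lies in both classes, possibly through different languages. A *Karp reduction* maps yes-instances to yes-instances and no-instances to no-instances in polynomial time.

The problem xSAT [10] asks whether the second of two CNFs is satisfiable, given that exactly one is. It lies in NP ∩ coNP.

A *selector* for a decision problem returns one of two given instances, and returns a positive one whenever there is one. An algorithm for xSAT, run with a clock, is a selector for SAT. A selector solves SAT [15]: let it choose the values of the variables one at a time, and test the resulting assignment.

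**Known Results.** We use four facts.

**Fact 2.1** ([4, Proposition 4.5 and Theorem 6.7]). *If $\Sigma\in\mathbb{FG}$, $q\equiv_\Sigma q'$, and $p(\bar x)$ is a disjunct of $q$, then $\bar x\in q'(\mathsf{chase}(p,\Sigma))$.*

**Fact 2.2** ([12]; see [4, Theorem 4.1]). *Assume FPT ≠ W[1]. If evaluation of a recursively enumerable class of CQs over schemas of bounded arity is in FPT, then the class is contained in some $\mathbb{CQ}^\equiv_w$.*

**Fact 2.3** ([13]). *There is an oriented tree $T$ such that deciding whether a digraph maps homomorphically to $T$ is NP-complete.*

**Fact 2.4** ([16]; see [1, Section 17.4]). *In polynomial time one can sample a system of linear equations over $\mathbb F_2$ whose solution set $X\subseteq\{0,1\}^n$ has the following property. For each nonempty $A\subseteq\{0,1\}^n$, we have $|A\cap X|=1$ with probability at least $1/(8n)$.*

## 3 An Overview of the Results

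### 3.1 The Case of Bounded Heads

We begin with the setting of [4].

**Theorem 3.1 (Main Result I).**

1. *Fix $r,m,k\ge1$. Over schemas of arity at most $r$, CQS-Evaluation$((\mathbb{FG}_m,\mathbb{UCQ})^\equiv_k)$ is in NP ∩ coNP.*
2. *Every nontrivial promise problem $\Pi$ in NP ∩ coNP is Karp-equivalent to CQS-Evaluation$(\mathbb O)$ for some $\mathbb O\subseteq(\mathbb{FG}_1,\mathbb{CQ})^\equiv_1$. The CQSs in $\mathbb O$ have one binary predicate and one TGD, without existential variables. The reduction from $\Pi$ uses one fixed database. If $\Pi$ is a language, then membership in $\mathbb O$ is in PTime.*

For example, some polynomial-time recognizable class of CQSs, all equivalent to treewidth one, has an evaluation problem as hard as factoring. Taking xSAT for $\Pi$ gives the following.

**Corollary 3.2.** *Unless PTime = NP, there is a decidable class $\mathbb O\subseteq(\mathbb{FG}_1,\mathbb{CQ})^\equiv_1$ over one binary predicate whose evaluation problem is in FPT but not in PTime.*

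Since FPT ≠ W[1] implies PTime ≠ NP, the implication (3) ⇒ (1) of [4, Theorem 5.12] fails under that theorem's own hypothesis. The implication is attributed there to [5], but the polynomial-time algorithm of [5, 6] for TGDs is for guarded ones.

Our counterexample does not concern the W[1]-hardness part of the theorem. That part yields the following replacement.

**Corollary 3.3.** *Assume that no nondeterministic algorithm recognizes the graphs without a $k$-clique in time $f(k)\cdot n^{O(1)}$, for any computable $f$. Let $\mathbb O\subseteq(\mathbb{FG}_m,\mathbb{UCQ})$ be recursively enumerable and of bounded arity. The following are equivalent:*

1. *CQS-Evaluation$(\mathbb O)$ is in NP ∩ coNP.*
2. *CQS-Evaluation$(\mathbb O)$ is in FPT.*
3. *$\mathbb O\subseteq(\mathbb{FG}_m,\mathbb{UCQ})^\equiv_k$ for some $k$.*

### 3.2 The Case of Restricted Bodies

Call a CQ a *frontier-guarded body* if one of its atoms contains all its answer variables. Let $\mathbb B$ be a class of such CQs. The class $\mathbb G[\mathbb B]\subseteq\mathbb{FG}$ consists of the sets of TGDs in which each TGD is guarded or has a body from $\mathbb B$, up to injective renaming of predicates. Heads are arbitrary.

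**Theorem 3.4 (Main Result II).** *Fix $r\ge1$, and let $\mathbb B$ be a recursively enumerable class of frontier-guarded bodies over schemas of arity at most $r$. Assuming FPT ≠ W[1], the following are equivalent:*

1. *For all $k$ and $r'$, CQS-Evaluation$((\mathbb G[\mathbb B],\mathbb{UCQ})^\equiv_k)$ over schemas of arity at most $r'$ is in PTime.*
2. *CQS-Evaluation$((\mathbb G[\mathbb B],\mathbb{CQ})^\equiv_1)$ over schemas of arity at most $2r$ is in PTime.*
3. *$\mathbb B\subseteq\mathbb{CQ}^\equiv_w$ for some $w$.*

*The implication (3) ⇒ (1) needs no complexity assumption.*

Grohe's criterion thus reappears, now as a condition on the constraints.

### 3.3 The Unrestricted Case

With bounded heads, the only difficulty is to find the rewriting. A polynomial-size one always exists, by keeping one contraction per disjunct in [4, Proposition 5.11]. Without the bound, the situation is worse in two ways.

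**Theorem 3.5 (Main Result III).** *The following hold over schemas of arity three.*

1. *SAT has a randomized Karp reduction to CQS-Evaluation$((\mathbb{FG},\mathbb{CQ})^\equiv_1)$. It never errs on unsatisfiable formulas, and errs with exponentially small probability on satisfiable ones. Moreover, this evaluation problem is not in coNP unless NP ⊆ coNP/poly.*
2. *There are CQSs $S_1,S_2,\ldots\in(\mathbb{FG},\mathbb{CQ})^\equiv_1$, with $S_n$ computable in time $n^{O(1)}$, such that the following holds. If $S_n$ can be evaluated, on the databases $D$ that satisfy its constraints, by circuits of size $(n+\|D\|)^{O(1)}$, then NP ⊆ P/poly.*

Section 4 proves the upper bounds. Sections 5, 6 and 7 prove the lower bounds of the three main results. Two verifications are in the appendix.

## 4 Pebbling the Chase

Fix an arity bound $r$ and a width $w\geq1$, and put $\ell=r(w+2)$. Let $(\Sigma,q)$ be a CQS with $\Sigma\in\mathbb{FG}$, let $D\models\Sigma$, and let $\bar c$ be a candidate answer. Consider a disjunct $p(\bar x)$ of $q$.

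**Strategies.** An *assignment* is a map $f:\bar x\cup Y\to\mathsf{dom}(D)$, where $Y$ is a set of at most $\ell$ quantified variables of $p$. It must satisfy $f(\bar x)=\bar c$, and send every atom of $p$ over its domain into $D$. There are polynomially many assignments. Restrictions of assignments always keep $\bar x$.

A nonempty set $W$ of assignments is a *strategy* if:

- **(S1)** it is closed under restriction;
- **(S2)** every $f\in W$ with $|Y|<\ell$ extends within $W$ to any one further variable of $p$.

For an atom $\alpha\in p$, let $W_\alpha$ be the set of members of $W$ with domain $\bar x\cup\mathsf{var}(\alpha)$.

**Splittings.** A *splitting* is a family $J=(J_\alpha)_{\alpha\in p}$ of instances such that $\alpha\in J_\alpha$ and $\mathsf{dom}(J_\alpha)\cap\mathsf{var}(p)=\mathsf{var}(\alpha)$. The other elements of $J_\alpha$, its *nulls*, must occur in no other $J_\beta$. We also write $J$ for the union of the family.

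A *lift* of a set $W$ of assignments to $J$ consists of homomorphisms $h_{\alpha,f}:J_\alpha\to D$, for $\alpha\in p$ and $f\in W_\alpha$, such that $h_{\alpha,f}$ agrees with $f$ on $\mathsf{var}(\alpha)$.

A lifted strategy carries tree-like queries from $J$ to $D$. The proof is in Appendix A.

**Lemma 4.1.** *Let $W$ be a strategy with a lift to $J$. Let $\pi(\bar z)\in\mathbb{CQ}_w$, and let $g:\pi\to J$ be a homomorphism.*

1. *If $g(\bar z)=\bar x$, then $\bar c\in\pi(D)$.*
2. *If $g(\bar z)\subseteq\mathsf{dom}(J_\alpha)$ and $f\in W_\alpha$, then $h_{\alpha,f}(g(\bar z))\in\pi(D)$.*

**Refutations.** A body of large treewidth may hold in $J$ without holding in $D$. We use such bodies to discard assignments.

Let $W$ be any set of assignments. We say that $f\in W_\alpha$ is *refuted in $W$* if there are a splitting $J$, a lift of $W$ to $J$, a TGD $\sigma\in\Sigma$ with frontier $\bar z$, and a homomorphism $g:\mathsf{body}_\sigma\to J$ such that

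$$g(\bar z)\subseteq\mathsf{dom}(J_\alpha)\quad\text{and}\quad h_{\alpha,f}(g(\bar z))\notin\mathsf{head}_\sigma(D).$$

A strategy is *stable* if none of its members is refuted in it.

**Lemma 4.2.**

1. *Let $e:p\to D$ be a homomorphism with $e(\bar x)=\bar c$. If $W$ contains all assignments that are restrictions of $e$, then none of these is refuted in $W$.*
2. *If $q\equiv_\Sigma q'\in\mathbb{UCQ}_w$ and $p$ has a stable strategy, then $\bar c\in q(D)$.*
3. *If all bodies in $\Sigma$ belong to $\mathbb{CQ}^\equiv_w$, then every strategy is stable.*

*Proof.* (1) Take any lift to a splitting $J$, and let $e_\beta\in W_\beta$ be the restriction of $e$. The maps $h_{\beta,e_\beta}$ agree on shared elements, so their union is a homomorphism $h:J\to D$. For each $g:\mathsf{body}_\sigma\to J$ we get $h(g(\bar z))\in\mathsf{body}_\sigma(D)\subseteq\mathsf{head}_\sigma(D)$. Hence no $e_\alpha$ is refuted.

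(2) Let $W$ be stable. We maintain a splitting of the current instance, and a lift of $W$ to it, along a chase sequence for $p$. Initially $J_\alpha=\{\alpha\}$.

Consider a step for $\sigma$ with homomorphism $g$. The guard of $\sigma$ is mapped into some $J_\alpha$, so $g(\bar z)\subseteq\mathsf{dom}(J_\alpha)$. If the body is empty, take any $\alpha$. Add the new atoms and nulls to $J_\alpha$. By stability, $h_{\alpha,f}(g(\bar z))\in\mathsf{head}_\sigma(D)$ for every $f\in W_\alpha$. Thus each $h_{\alpha,f}$ extends to the enlarged $J_\alpha$.

In the limit, $W$ has a lift to a splitting of $\mathsf{chase}(p,\Sigma)$. Fact 2.1 and Lemma 4.1(1) give $\bar c\in q'(D)=q(D)$.

(3) Take the data of a purported refutation, and let $\pi\in\mathbb{CQ}_w$ be equivalent to $\mathsf{body}_\sigma$. There is a homomorphism $\pi\to\mathsf{body}_\sigma$ that preserves the answer tuple. Compose it with $g$. Lemma 4.1(2) gives

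$$h_{\alpha,f}(g(\bar z))\in\pi(D)=\mathsf{body}_\sigma(D)\subseteq\mathsf{head}_\sigma(D),$$

a contradiction. ∎

**The Algorithms.** Both upper bounds now follow.

*Proof of Theorem 3.4, (3) ⇒ (1).* Work with the arity bound $r'$. Guarded bodies have treewidth at most $r'$, so we may choose $w\ge k$ such that all bodies lie in $\mathbb{CQ}^\equiv_w$.

Accept iff some disjunct of $q$ has a strategy. This is tested in polynomial time by repeatedly deleting assignments that violate (S1) or (S2). If $\bar c\in p(D)$, the restrictions of a witnessing homomorphism form a strategy. The converse follows from items (2) and (3) of Lemma 4.2. ∎

*Proof of Theorem 3.1(1).* Membership in NP is clear. For coNP, take $w=k$. A certificate for $\bar c\notin q(D)$ gives, for each disjunct $p$, an order in which to delete all assignments. Each deleted assignment must violate (S1) or (S2) in the current set, or come with a refutation in that set.

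Refutations can be taken of polynomial size. Indeed, we may shrink each $J_\beta$ to $\beta$ together with its atoms in the image of $g$. They can also be verified in polynomial time, because a head has at most $rm$ variables.

If $\bar c\in p(D)$, consider the restrictions of a witnessing homomorphism. The first of them to be deleted would not violate (S1) or (S2), and by Lemma 4.2(1) it would not be refuted. So there is no certificate.

If $\bar c\notin q(D)$, delete for as long as possible. A nonempty remainder would be a stable strategy, contrary to Lemma 4.2(2). So a certificate exists. ∎

## 5 Bounded Heads

We prove Theorem 3.1(2) and the two corollaries.

**The Class.** Choose languages $L,L'\in\mathrm{NP}$ such that $L$ contains $\Pi_{\rm yes}$ and avoids $\Pi_{\rm no}$, while $L'$ contains $\Pi_{\rm no}$ and avoids $\Pi_{\rm yes}$. By Fact 2.3, we can compute from a string $x$ digraphs $G_x,G'_x$ such that

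$$G_x\to T\iff x\in L,\qquad G'_x\to T\iff x\in L'.$$

We arrange that $x$ can be read off. Delete all components of $G_x$ that are out-stars. Then add, for each $i\le|x|$, an out-star with $|T|+2i+x_i$ edges, where $|T|$ is the number of edges of $T$. Out-stars map to $T$, so the equivalence is unaffected.

View the three digraphs as sets of $E$-atoms over disjoint variables. With fresh variables $u,v$, put

$$\sigma_x:\ G_x\wedge G'_x\wedge E(u,v)\to E(u,u),\qquad q_x=G_x\wedge T,$$

where $q_x$ is Boolean. The frontier of $\sigma_x$ is $\{u\}$, so $\sigma_x$ is frontier-guarded. Let

$$\mathbb O=\{(\{\sigma_x\},q_x): x\in\Pi_{\rm yes}\cup\Pi_{\rm no}\}.$$

The out-star components of $q_x$ with more than $|T|$ edges spell out $x$. In particular, membership in $\mathbb O$ is in PTime when $\Pi$ is a language.

**Lemma 5.1.** *If $x\in\Pi_{\rm yes}$, then $q_x$ is equivalent to $T$. If $x\in\Pi_{\rm no}$, then $q_x\equiv_{\{\sigma_x\}}\exists u\,E(u,u)$. In both cases, the database $T$ satisfies $\sigma_x$.*

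*Proof.* In the first case $G_x\to T$. In the second case $G'_x\to T$, so a match of $q_x$ yields a match of the body of $\sigma_x$, and hence a loop. Conversely, a loop satisfies $q_x$. In both cases one of the two digraphs does not map to $T$, so $\sigma_x$ holds in $T$ vacuously. ∎

Thus $\mathbb O\subseteq(\mathbb{FG}_1,\mathbb{CQ})^\equiv_1$.

**The Two Reductions.** The database $T$ has no loop. Therefore $T\models q_x$ iff $x\in\Pi_{\rm yes}$, which reduces $\Pi$ to CQS-Evaluation$(\mathbb O)$.

For the converse, let $D\models\sigma_x$. If $D$ has a loop, output a fixed yes-instance of $\Pi$. If $T\not\to D$, output a fixed no-instance. Otherwise, Lemma 5.1 shows that $D\models q_x$ iff $x\in\Pi_{\rm yes}$, and we output $x$. This proves Theorem 3.1(2). ∎

*Proof of Corollary 3.2.* For $\Pi=\text{xSAT}$, the class $\mathbb O$ is decidable. Its evaluation problem is in FPT: solve the instance $x$ by brute force, and evaluate the query given by Lemma 5.1. A PTime algorithm would give a polynomial-time selector for SAT. ∎

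*Proof of Corollary 3.3.* Item (3) implies (1) by Theorem 3.1. It implies (2) because, for large enough $k$, an equivalent query in $\mathbb{UCQ}_k$ is computable from the CQS [4, Proposition 5.11]. If (3) fails, parameterized Clique has a many-one fpt-reduction to CQS-Evaluation$(\mathbb O)$ [4, Theorem 5.13]. Each of (1) and (2) then contradicts the assumption. ∎

## 6 Restricted Bodies

The implication (1) ⇒ (2) of Theorem 3.4 is trivial, so it remains to prove (2) ⇒ (3).

**Enforcing Tree-Likeness.** Large heads provide a general way to fulfill the first promise. In a head, we write $\exists D$ for a database $D$ read as a Boolean CQ.

**Lemma 6.1.** *Let $D$ be a nonempty database satisfying $\Sigma$, let $q$ be a Boolean CQ, and let $Z\notin D$ be a nullary atom. Suppose that either*

- *$D\models q$, or*
- *every database that satisfies $\Sigma$ and $q$ contains $Z$.*

*For a fresh nullary atom $A$, put*

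$$\Sigma^*=\Sigma\cup\{A\to\exists D,\ \ Z\to q\wedge A\},\qquad q^*=q\wedge A,\qquad D^*=D\cup\{A\}.$$

*Then $D^*\models\Sigma^*$, the query $q^*$ is equivalent under $\Sigma^*$ to $A$ or to $Z$, and $D^*\models q^*$ iff the first alternative holds.*

*Proof.* The first new TGD holds in $D^*$ through the identity, and the second holds vacuously.

If $D\models q$, then every model of $\Sigma^*$ that contains $A$ contains an image of $D$, and so satisfies $q$. Hence $q^*\equiv_{\Sigma^*}A$. In the other case $q^*$ entails $Z$, and $Z$ entails $q^*$ by the second new TGD. As $A\in D^*$ and $Z\notin D^*$, the last claim follows. ∎

The two new TGDs are guarded, and the construction does not depend on which alternative holds.

**A Selector for Bodies.** Let $\varphi(\bar x)\in\mathbb B$, and let $n=|\bar x|\le r$. A *test* is a pair $(G,\bar a)$, where $G$ is a database with a homomorphism to $\varphi$ that sends $\bar a$ to $\bar x$. We count the entries of $\bar a$ as elements of $G$ even if they occur in no atom. The test is *positive* if $\bar a\in\varphi(G)$.

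**Lemma 6.2.** *If item (2) of Theorem 3.4 holds, then tests have a selector that runs in time polynomial in $\varphi$ and the two tests.*

*Proof.* Let $(G_1,\bar a_1)$ and $(G_2,\bar a_2)$ be tests of which exactly one is positive. Let $\varphi'$ and $G_2'$ be copies of $\varphi$ and $G_2$ over fresh predicates. With further fresh predicates $P,R,L,Z$, let $\Sigma$ consist of

$$\varphi(\bar x)\to P(\bar x),\qquad
\varphi'(\bar x)\to\exists\big(G_1\wedge L(\bar x,\bar a_1)\big),\qquad
R(\bar x),L(\bar x,\bar y),P(\bar y)\to Z .$$

In the second TGD, the elements of $G_1$ are the existential variables. The third TGD is guarded. So $\Sigma\in\mathbb G[\mathbb B]$, and the arity is at most $2r$.

Let $q$ be the Boolean CQ $R(\bar x)\wedge L(\bar x,\bar a_1)\wedge G_1$. Write $\otimes$ for componentwise pairing of tuples. The database $D$ consists of $G_2'$, the direct product $G_1\times G_2$, and the following atoms:

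- $R(\bar a_2)$;
- $L(\bar e,\bar a_1\otimes\bar e)$ for all $\bar e\in\mathsf{dom}(G_2)^n$;
- $P(\bar t)$ for all $\bar t\in(\mathsf{dom}(G_1)\times\mathsf{dom}(G_2))^n$ other than $\bar a_1\otimes\bar a_2$.

We check that $D\models\Sigma$.

- The first TGD could fail only at $\bar a_1\otimes\bar a_2$. But $\bar a_1\otimes\bar a_2\in\varphi(G_1\times G_2)$ would make both tests positive.
- For the second, let $\bar e\in\varphi(G_2)$. The composition $G_1\to\varphi\to G_2$ sends $\bar a_1$ to $\bar e$. Pairing it with the identity maps $G_1$ to $G_1\times G_2$, and $\bar a_1$ to $\bar a_1\otimes\bar e$.
- In the third, the atoms $R$ and $L$ force $\bar y=\bar a_1\otimes\bar a_2$, where $P$ fails.

If the second test is positive, the second TGD applied at $\bar a_2$ shows that $D\models q$. If the first test is positive, the first and third TGDs show that every model of $\Sigma$ and $q$ contains $Z$.

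Lemma 6.1 now gives a valid instance of the problem in item (2). Its answer is yes iff the second test is positive. Run the assumed algorithm on this instance with a clock. On pairs where both tests or neither is positive, any choice is acceptable. ∎

**From the Selector to an FPT Algorithm.** We show that evaluation for $\mathbb B$ is in FPT. Given $\varphi\in\mathbb B$, a database $D_0$ and a tuple $\bar c$, form the test

$$(G,\bar a)=(D_0\times\varphi,\ \bar c\otimes\bar x).$$

It is positive iff $\bar c\in\varphi(D_0)$. Let $s$ be the number of atoms of $\varphi$.

While $G$ has more than $s$ atoms, choose $s+1$ of them, and form the $s+1$ tests obtained by deleting one chosen atom. A match of $\varphi$ uses at most $s$ atoms. So the current test is positive iff one of the new tests is. Use $s$ calls to the selector to pick a new test that is positive if any of them is, and continue with it.

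After polynomially many rounds at most $s$ atoms remain, and we finish by brute force. Fact 2.2 now gives item (3), which completes the proof of Theorem 3.4. ∎

## 7 Unrestricted Frontier-Guardedness

The plan for Theorem 3.5 is to let the chase carry out an exhaustive search for a satisfying assignment. If a solution exists, the search rules have a small model in which the search does not report failure. The reduction cannot compute this model. However, it can describe each atom of the model by an NP statement, and large bodies and heads can read such descriptions from the database.

**Formulas as Databases.** Let $\Phi_n$ be the set of CNFs with at most $n$ clauses over $n$ fixed variables. It is closed under fixing the value of a variable, and $|\Phi_n|\le2^{3n^2}$. Write $\mathsf{sol}(\psi)\subseteq\{0,1\}^n$ for the set of solutions of $\psi$.

Put $t=32n^3$, and sample $X_1,\dots,X_t$ independently as in Fact 2.4. Call this list *isolating* if every satisfiable $\psi\in\Phi_n$ has $|\mathsf{sol}(\psi)\cap X_j|=1$ for some $j$. The list fails to be isolating with probability at most $2^{3n^2}e^{-4n^2}\le2^{-n}$.

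For $\psi\in\Phi_n$, build a complete deterministic automaton over $\{0,1\}$, of polynomial size, with a set of *bad* states. For $s\in\{0,1\}^n$, its run on the $n$-fold repetition $s^n$ must end in a bad state iff $s\notin\mathsf{sol}(\psi)$. It suffices to check the $j$-th clause on the $j$-th copy of $s$. The database $D_\psi$ contains:

- $\mathrm{Init}(u)$ for the initial state, and $\mathrm{Bad}(u)$ for the bad states;
- $\mathrm{Tr}(u,b,v)$ for each transition, where $b\in\{0,1\}$;
- $\mathrm{St}(u,0,1)$ for each state.

Let $\mathsf{run}(s_1,\dots,s_n,u)$ be the conjunction of atoms saying that a $\mathrm{Tr}$-path, labeled by $n$ repetitions of $s_1\cdots s_n$, leads from an $\mathrm{Init}$-element to $u$.

**The Search Rules.** For all $c\in[2t]$ and $i\in[n]$, the set $\Gamma_n\in\mathbb{FG}$ contains the following TGDs. The variables $o,e$ stand for the two truth values.

- **(G1)** $\mathrm{Go}_c(o,e)\to\exists x\ \mathrm{Root}_c(x),V_c(x,o,e)$
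- **(G2)** $V_c(x,o,e)\to\exists y,z\ B_c(x,y,z),C_{c,i}(x,o,y),C_{c,i}(x,e,z),V_c(y,o,e),V_c(z,o,e)$
- **(G3)** $C_{c,1}(x_0,s_1,x_1),\dots,C_{c,n}(x_{n-1},s_n,x_n),\mathsf{run}(\bar s,u),\mathrm{Bad}(u)\to F_c(x_n)$
- **(G4)** $B_c(x,y,z),F_c(y),F_c(z)\to F_c(x)$
- **(G5)** $\mathrm{Root}_c(x),F_c(x),V_c(x,o,e)\to\mathrm{Go}_{c+1}(o,e)$

We write $\mathrm{Done}$ for $\mathrm{Go}_{2t+1}$. The predicates $\mathrm{Go}_c,\mathrm{Root}_c,V_c,B_c,C_{c,i},F_c$, including $\mathrm{Done}$, are called *hidden*. Every body in $\Gamma_n$ contains a hidden atom.

**Lemma 7.1.** *Let $J\models\Gamma_n$ contain $\mathrm{Go}_1(d_0,d_1)$. Suppose that, for every $s\in\{0,1\}^n$, the query $\mathsf{run}(d_{s_1},\dots,d_{s_n},u)\wedge\mathrm{Bad}(u)$ has a match in $J$. Then $\mathrm{Done}(d_0,d_1)\in J$.*

*Proof.* Suppose that $\mathrm{Go}_c(d_0,d_1)\in J$ with $c\le2t$. By (G1) and (G2), there are elements $x_\omega$, for binary words $\omega$ of length at most $n$, with $\mathrm{Root}_c(x_\varepsilon)$ and $V_c(x_\omega,d_0,d_1)$. For $|\omega|<n$ they also satisfy

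$$B_c(x_\omega,x_{\omega0},x_{\omega1})\quad\text{and}\quad C_{c,|\omega|+1}(x_\omega,d_b,x_{\omega b})\ \text{ for } b\in\{0,1\}.$$

Rule (G3) gives $F_c$ at every leaf. Rule (G4) propagates it to the root, and (G5) gives $\mathrm{Go}_{c+1}(d_0,d_1)$. Induction on $c$ concludes the proof. ∎

**A Small Model.** Take two new constants $a$ and $\top$. Let $K^c$ consist of $\mathrm{Go}_c(0,1)$ and all atoms

$$\mathrm{Root}_c(x),\quad F_c(x),\quad V_c(x,0,1),\quad B_c(x,y,z),\quad C_{c,i}(x,b,y)$$

with $x,y,z\in\{a,\top\}$, $b\in\{0,1\}$ and $i\in[n]$. Put $K=\{\mathrm{Done}(0,1)\}\cup\bigcup_{c\in[2t]} K^c$.

For $s\in\{0,1\}^n$, let $M^c_s\subseteq K^c$ consist of the following atoms, for all $i\in[n]$:

$$\begin{gathered}
\mathrm{Go}_c(0,1),\quad \mathrm{Root}_c(a),\quad F_c(\top),\quad V_c(a,0,1),\quad V_c(\top,0,1),\\
B_c(a,a,\top),\quad B_c(a,\top,a),\quad B_c(\top,\top,\top),\\
C_{c,i}(a,s_i,a),\quad C_{c,i}(a,1-s_i,\top),\quad C_{c,i}(\top,0,\top),\quad C_{c,i}(\top,1,\top).
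\end{gathered}$$

Here $a$ represents the branch of the search that follows $s$, and $\top$ represents all other nodes.

We need to single out one solution by NP statements. A *$c$-witness* for $\psi$ is a tuple $(A_1,\dots,A_t)$ with

$$A_j\subseteq\mathsf{sol}(\psi)\cap X_j,\qquad |A_j|\le2,\qquad \textstyle\sum_j|A_j|=c.$$

It *names* $s$ if the first singleton among the $A_j$ is $\{s\}$. Let $K_\psi\subseteq K$ be the union, over $c\in[2t]$, of:

- $K^c$, if there is a $(c+1)$-witness;
- $M^c_s$, for every $s$ named by a $c$-witness.

Membership of an atom in $K_\psi$ is an NP statement about the atom, $\psi$ and the list. The next lemma is proved in Appendix B.

**Lemma 7.2.** *If $\psi$ is unsatisfiable, then $K_\psi=\emptyset$. If $\psi$ is satisfiable and the list is isolating, then $D_\psi\cup K_\psi$ satisfies $\Gamma_n$, contains $\mathrm{Go}_1(0,1)$, and has no $\mathrm{Done}$-atom.*

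**Hiding the Model.** For $\psi,\psi'\in\Phi_n$, let $K_{\psi,\psi'}$ be $K$ if $\psi'$ is satisfiable, and $K_\psi$ otherwise. Membership in this set is again an NP statement.

Since Clique is NP-complete, we can compute for each $\alpha\in K$ a graph $G_\alpha$ that has a $\kappa$-clique iff $\alpha\in K_{\psi,\psi'}$. By adding universal vertices, we make $\kappa\ge2$ a fixed polynomial in $n$. We take the graphs to be disjoint, with fresh vertices.

For each hidden predicate $P$, introduce binary predicates $R_{P,i}$, one per argument, and define

$$\theta_P(\bar x)=\exists z_1\dots z_\kappa\ \Big(P(\bar x)\wedge\bigwedge_iR_{P,i}(x_i,z_1)\wedge\bigwedge_{j\ne j'}E(z_j,z_{j'})\Big).$$

For a CQ or a set of TGDs, a hat denotes the result of replacing each hidden atom by the corresponding $\theta_P$, with fresh quantified variables. This preserves frontiers and their guards.

For a database $J$, obtain $J^-$ by dropping all atoms over $E$ and the $R_{P,i}$, and keeping a hidden atom $P(\bar d)$ only if $\bar d\in\theta_P(J)$. For $\Sigma$ and $q$ that mention neither $E$ nor the $R_{P,i}$, the definitions give

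$$J\models\widehat\Sigma\iff J^-\models\Sigma,\qquad\widehat q(J)=q(J^-).\tag{$*$}$$

Let $D(\psi,\psi')$ consist of $D_\psi$, all of $K$, the edges of all $G_\alpha$ as symmetric $E$-atoms, and the atoms $R_{P,i}(d_i,z)$ for each $\alpha=P(\bar d)\in K$ and each vertex $z$ of $G_\alpha$. This database is computable in polynomial time from $\psi$, $\psi'$ and the list. Every clique lies within a single $G_\alpha$, and its $R$-atoms identify $\alpha$. Therefore

$$D(\psi,\psi')^-=D_\psi\cup K_{\psi,\psi'}.$$

**NP-Hardness.** We prove Theorem 3.5(1). Given $\psi\in\Phi_n$, sample a list, and fix an unsatisfiable $\psi'$. Let

$$\Sigma=\Gamma_n\cup\{\mathrm{Done}(o,e)\to Z\},\qquad D=D(\psi,\psi'),$$

and let $q$ be $D_\psi\cup\{\mathrm{Go}_1(0,1)\}$, read as a Boolean CQ.

Suppose that $\psi$ is unsatisfiable. Then $D^-$ has no hidden atoms, so $D\models\widehat\Sigma$. Every run of the automaton on a word $s^n$ ends in a bad state. By Lemma 7.1 and $(*)$, every database satisfying $\widehat\Sigma$ and $\widehat q$ contains $Z$.

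Suppose that $\psi$ is satisfiable and the list is isolating. By Lemma 7.2 and $(*)$, the database $D$ satisfies $\widehat\Sigma$ and $\widehat q$.

Applying Lemma 6.1 to $\widehat\Sigma$, $\widehat q$ and $D$ completes the reduction. With an isolating list as advice, the reduction never errs. Hence membership of the evaluation problem in coNP implies NP ⊆ coNP/poly. ∎

**Preprocessing Does Not Help.** We prove Theorem 3.5(2). Let $\Sigma_n$ extend $\Gamma_n$ by the following frontier-guarded TGDs:

- **(D1)** $\mathrm{St}(u,o,e)\to\exists v,v'\ \mathrm{Tr}(u,o,v),\mathrm{Tr}(u,e,v'),\mathrm{St}(v,o,e),\mathrm{St}(v',o,e)$
- **(D2)** $\mathrm{Init}(u),\mathrm{St}(u,o,e)\to\mathrm{Go}_1(o,e)$
- **(D3)** $\mathrm{Done}(o,e),\mathsf{run}(\bar s,u)\to\mathrm{Bad}(u)$

Put

$$q_n(o,e)=\exists u\ \big(\mathrm{Init}(u)\wedge\mathrm{St}(u,o,e)\wedge\mathrm{Done}(o,e)\big),\qquad S_n=(\widehat{\Sigma_n},\widehat{q_n}).$$

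This CQS depends only on $n$ and is computable in time $n^{O(1)}$.

We first exhibit its rewriting. The CQ $q'_n(o,e)$ has a quantified variable $u_\omega$ for each binary word $\omega$ of length at most $n^2$. Its atoms are:

- $\mathrm{Init}(u_\varepsilon)$ and $\mathrm{St}(u_\varepsilon,o,e)$;
- $\mathrm{Tr}(u_\omega,o,u_{\omega0})$ and $\mathrm{Tr}(u_\omega,e,u_{\omega1})$ for $|\omega|<n^2$;
- $\mathrm{Bad}(u_{s^n})$ for $s\in\{0,1\}^n$.

The quantified variables form a tree, so $q'_n\in\mathbb{CQ}_1$. Under $\Sigma_n$, the query $q_n$ entails $q'_n$ by (D1) and (D3). Conversely, $q'_n$ entails $q_n$ by (D2) and Lemma 7.1. Since $q'_n$ has no hidden atoms, $(*)$ shows that $S_n\in(\mathbb{FG},\mathbb{CQ})^\equiv_1$.

Now fix an isolating list, and let exactly one of $\psi,\psi'\in\Phi_n$ be satisfiable. Put $J=D(\psi,\psi')^-$. Rule (D1) holds in $J$ because the automaton is complete.

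- If $\psi$ is satisfiable, then $J=D_\psi\cup K_\psi$. By Lemma 7.2, it satisfies $\Gamma_n$ and (D2). It has no $\mathrm{Done}$-atom, so (D3) holds and $(0,1)\notin q_n(J)$.
- If $\psi'$ is satisfiable, then $J=D_\psi\cup K$. The set $K$ supplies every head required by $\Gamma_n$ and (D2). Rule (D3) holds because $\psi$ is unsatisfiable. Moreover, $(0,1)\in q_n(J)$.

By $(*)$, the database $D(\psi,\psi')$ satisfies $\widehat{\Sigma_n}$, and $(0,1)$ is an answer to $\widehat{q_n}$ on it iff $\psi'$ is satisfiable. Polynomial-size circuits for evaluating $S_n$ thus give polynomial-size selectors for satisfiability on $\Phi_n$. It follows that SAT is in P/poly. ∎

## 8 Conclusions and Open Problems

Over schemas of bounded arity, the promise of a tree-like rewriting under frontier-guarded TGDs has three strengths. It gives PTime when bodies have bounded treewidth modulo equivalence. It gives exactly NP ∩ coNP when heads are bounded instead. With neither restriction, the problem is NP-complete under randomized reductions.

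Two questions remain open. The lower bound in Theorem 3.4 uses large heads, and we do not know which classes of bodies give PTime when heads are bounded as well. We also do not know whether the reduction in Theorem 3.5(1) can be made deterministic.

## A Proof of Lemma 4.1

For a variable $v$ of $\pi$, define its *support*. It is $\{g(v)\}$ if $g(v)\in\mathsf{var}(p)$, and it is $\mathsf{var}(\beta)$ if $g(v)$ is a null of $J_\beta$. For a set $B$ of variables, let $\mathsf{supp}(B)$ be the union of their supports. Then $|\mathsf{supp}(B)|\le r|B|$.

In case (1), let $X=\emptyset$ and let $f_0$ be the assignment $\bar x\mapsto\bar c$. In case (2), let $X=\mathsf{var}(\alpha)$ and $f_0=f$. In both cases $f_0\in W$ and $\mathsf{supp}(\bar z)\subseteq\bar x\cup X$.

Take a rooted tree decomposition of width at most $w$ of the quantified part of $\pi$. Use a single empty bag if there are no quantified variables. Working down from the root, choose for each bag $B$ an assignment $f_B\in W$ such that:

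- its domain is $\bar x\cup X\cup\mathsf{supp}(B)$;
- it extends $f_0$;
- if $B$ has a parent $B'$, it agrees with $f_{B'}$ on $\mathsf{supp}(B\cap B')$.

This is possible by (S1) and (S2), since $|X|+|\mathsf{supp}(B)|\le r+r(w+1)=\ell$.

For $v\in B\cup\bar z$, define

$$e(v)=\begin{cases}f_B(g(v))&\text{if }g(v)\in\mathsf{var}(p),\\ h_{\beta,f'}(g(v))&\text{if }g(v)\text{ is a null of }J_\beta,\end{cases}$$

where $f'\in W_\beta$ is the restriction of $f_B$. This value depends only on the values of $f_B$ on the support of $v$. The bags containing a quantified variable are connected, and every $f_B$ extends $f_0$. So $e$ is well defined. Moreover, $e(\bar z)=\bar c$ in case (1), and $e(\bar z)=h_{\alpha,f}(g(\bar z))$ in case (2).

Let $\gamma$ be an atom of $\pi$. Its variables lie in $B\cup\bar z$ for some bag $B$, and $g(\gamma)\in J_\beta$ for some $\beta$. Then $\mathsf{supp}(\mathsf{var}(\gamma))\subseteq\mathsf{var}(\beta)$, with equality if $g(\gamma)$ contains a null. Restrict $f_B$ to this support, and extend the result to some $f'\in W_\beta$. On the variables of $\gamma$, the map $e$ equals $h_{\beta,f'}\circ g$. Hence $e(\gamma)\in D$, and $e$ is the required homomorphism. ∎

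## B Proof of Lemma 7.2

Let $\mu=\sum_j\min(2,|\mathsf{sol}(\psi)\cap X_j|)$. A $c$-witness exists iff $c\le\mu$. If $\psi$ is unsatisfiable, then $\mu=0$ and $K_\psi=\emptyset$.

Suppose that $\psi$ is satisfiable and the list is isolating. Then $1\le\mu\le2t$. In a $\mu$-witness, $A_j$ is a singleton exactly when $\mathsf{sol}(\psi)\cap X_j$ is, and this happens for some $j$. So all $\mu$-witnesses name the same solution $s$, and

$$K_\psi=K^1\cup\dots\cup K^{\mu-1}\cup M^\mu_s .$$

This set contains $\mathrm{Go}_1(0,1)$ and no $\mathrm{Done}$-atom. We check the rules for each index $c$.

For $c>\mu$, no body has a match. For $c<\mu$, the set $K^c$ supplies all heads required by (G1)–(G4), and $\mathrm{Go}_{c+1}(0,1)\in K_\psi$ takes care of (G5).

Let $c=\mu$.

- Rule (G1) is witnessed by $a$.
- In (G2) with $x=\top$, take $y=z=\top$. With $x=a$, take $(y,z)=(a,\top)$ if $s_i=0$, and $(y,z)=(\top,a)$ if $s_i=1$.
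- In (G3), suppose that $x_n=a$. No $C$-atom leads from $\top$ to $a$, so all $x_i$ equal $a$ and the labels spell $s$. The run on $s^n$ does not end in a bad state, so this is not a match. Every match therefore has $x_n=\top$, where $F_c$ holds.
- A match of (G4) has $y=z=\top$, and therefore $x=\top$.
- Rule (G5) has no match, because $\mathrm{Root}_c$ holds only at $a$ and $F_c$ only at $\top$. ∎
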